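\documentclass[a4paper,11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,float}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Adv}{\mathrm{Adv}}

\title{The Sample Complexity of Efficiently Finding\\ a Rare Gaussian Component under Malicious Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a mixture of two Gaussians in $\R^n$ with an unknown common covariance matrix, where one component has a small weight $w_2$ and a smaller fraction $w_3$ of the data is arbitrary. Let $\lambda$ be the squared Mahalanobis distance between the means, assumed at least polylogarithmic, and let $L=\min\{\lambda,1/w_2\}$. We give a polynomial-time algorithm that estimates both components from
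\[
\frac{n}{w_2}+\frac{n^{3/2}}{w_2^2L^3}+\Big(\frac{w_3}{w_2}\Big)^{2/3}\frac{n^2}{w_2^2L^4}
\]
samples when $L$ is below $\sqrt n$, and from $n/w_2$ samples when it is above, all up to logarithmic factors. The first term is necessary for every estimator, and we match the other two by lower bounds for low-degree polynomials. The estimation error is tight in the same sense. In particular, imbalance helps: for well-separated components and $w_3$ proportional to $w_2$, the sample complexity falls from $n^2$ to $n^{4/3}$ as $w_2$ falls from a constant to $n^{-1/3}$.
\end{abstract}

\section{Introduction}

A small subpopulation is hard to tell from contamination. Since the first efficient robust estimators of a single Gaussian \cite{LRV,DKKLMS}, polynomial-time robust algorithms have been found for mixtures of any fixed number of Gaussians \cite{BDJKKV,LM}, but their sample bounds are large polynomials. Xu and Marecek \cite{XM} isolated the simplest case that is both imbalanced and noisy:

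\begin{defi}[Noisy 2-GMM \cite{XM}]\label{P1}
We observe $m$ independent samples from $w_1N(\mu_1,\Sigma)+w_2N(\mu_2,\Sigma)+w_3Q$ on $\R^n$, where $Q$ is an arbitrary distribution. The task is to estimate $\mu_1$, $\mu_2$ and $\Sigma$.
\end{defi}

Write $\|x\|_\Sigma=\|\Sigma^{-1/2}x\|$, $\Delta=\mu_2-\mu_1$ and $\lambda=\|\Delta\|_\Sigma^2$. We work under the following assumption, where $c_0$ is a small absolute constant.

\smallskip
\noindent\textbf{Assumption 1.} $0<w_2\le c_0$ and $0\le w_3\le c_0w_2$.
\smallskip

The guarantee of \cite{XM} needs $\lambda$ to be at least of order $\sqrt n$, and at least $n^2+n/w_2$ samples. That paper closes by asking whether its sample bound is tight. Without a limit on running time, about $n/w_2$ samples suffice, so the substance of the question is computational.

Several special cases have been studied. Without noise, $n^2$ is the conjectured threshold for balanced mixtures \cite{DDW}. For whitened noise-free data with infinite separation, $w_2^2n^2$ samples suffice to find the separating direction when $w_2\ge n^{-1/2}$ \cite{MW,EMG}. Eppert, Mukherjee and Ghoshdastidar \cite{EMG} prove a low-degree lower bound of $w_2n^{3/2}$ there and leave the gap open. The exponent $3/2$ is the one associated with third moments in other noise-free models \cite{DH,DPLB}. With noise of rate $\epsilon$ but only one component, Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT} estimate $\Sigma$ from $n^{o(1)}(n+\epsilon^2n^2)$ samples, in polynomial time for each fixed value of the exponent $o(1)$.

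We treat dimension, imbalance, separation and noise together. Put
\begin{equation}\label{mstar}
L=\min\Big\{\lambda,\frac1{w_2}\Big\},\qquad m_3=\frac{n^{3/2}}{w_2^2L^3},\qquad m_4=\frac{n^2}{w_2^2L^4},\qquad
m^*=\frac n{w_2}+m_3+\Big(\frac{w_3}{w_2}\Big)^{2/3}m_4 .
\end{equation}
Here $m_3$ and $m_4$ are the sample sizes at which the rare component can be found efficiently from third and from fourth moments. Noise on the far side of the large component can cancel the third moment. Being lighter, it must sit $(w_2/w_3)^{1/3}$ times farther out, and so it shows in the fourth moment after $(w_3/w_2)^{2/3}m_4$ samples. We prove that no noise does more harm than this. Our contributions are:
\begin{itemize}
\item A polynomial-time algorithm that succeeds with $m^*$ samples, up to logarithmic factors, at polylogarithmic separation (Theorem~\ref{main}). Its core is a third-moment method that withstands arbitrary noise with far fewer than $n^2$ samples.
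\item Matching low-degree lower bounds for $m^*$ and for the estimation error (Theorem~\ref{lower}).
\item As the special case $w_3=0$, an algorithm that meets the lower bound of \cite{EMG} (Remark 2).
\end{itemize}

\section{The Algorithm}

The algorithm lists candidate directions, selects one that separates the components, and estimates each component on its own side. It is given a number $\chi$ with $\chi^{-1}I\preceq\Sigma\preceq\chi I$ and $\|\Delta\|^2\le\chi$, which enters our bounds only through
\[
\ell=\log(mn\chi).
\]
The sample is cut into $O(\ell^3)$ equal batches, and each step takes fresh ones. Since our bounds ignore powers of $\ell$, we fix $\ell$ and \emph{write $m$ for the batch size} in the algorithms and lemmas. To whiten by $H$ is to apply $H^{-1/2}$ to the samples. A direction $u$ found after whitening is listed as $H^{-1/2}u$, and estimated means are mapped back by $H^{1/2}$.

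\begin{algorithm}[H]
\caption{Estimation of a Rare Component in Noisy 2-GMM}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE Samples, $w_2$, $w_3$, $\chi$.
\ENSURE $\hat\mu_1,\hat\mu_2,\hat\Sigma$.
\STATE Let $\tilde\Sigma=\text{ROBUSTCOV}(3w_2)$, and let $X$ be a batch whitened by $\tilde\Sigma$.
\STATE List all non-zero differences of two points of $X$.
\STATE List $\text{ROBUSTMEAN}(X,4c_0w_2)-\text{ROBUSTMEAN}(X,3w_2)$.
\STATE List the output of SKEWNESS, run on batches of size $\lfloor m/\ell^{4C_1}\rfloor$.
\STATE Let $q_u$ be the empirical quantile function of $u\cdot x$ on a new batch. Among the listed directions and their negatives, choose the $u$ that maximises
\[ \frac{q_u(1-w_2/2)-q_u(1/2)}{q_u(3/4)-q_u(1/4)} .\]
\STATE Put each further sample on side 2 if $2u\cdot x>q_u(1-w_2/2)+q_u(1/2)$, and on side 1 otherwise.
\STATE Let $\hat\Sigma=\text{ROBUSTCOV}(2w_3)$, run on side 1.
\STATE Let $X_j$ be side $j$ of a new batch, whitened by $\hat\Sigma$, and $\hat\mu_j=\text{ROBUSTMEAN}(X_j,4(w_3+\ell^2/m)/w_j)$.
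\end{algorithmic}
\end{algorithm}

The numerical argument of each subroutine is the noise rate it is told to expect. The constant $C_1$ is fixed in Section~\ref{ideas}, and the subroutines are given in Lemma~\ref{mean} and Appendix~\ref{algs}.

\section{The Sample Complexity}

Our main theorem bounds the error of Algorithm~\ref{alg1} at every sample size above $m^*$.

\begin{thm}[Sample Complexity of Efficient Estimation in Noisy 2-GMM]\label{main}
There are absolute constants $c_0,C_0,C$ for which the following holds. Let Assumption 1 hold, let $\lambda\ge\ell^{C_0}$, and put $\gamma=(w_3^2n^2/m)^{1/4}$. Algorithm~\ref{alg1} runs in time $\mathrm{poly}(m,\ell)$, and with probability at least $0.99$,
\begin{align*}
\|\hat\mu_j-\mu_j\|_\Sigma&\le\ell^C\Big(\sqrt{\frac n{w_jm}}+\frac{w_3}{w_j}+\sqrt{\frac{\gamma\,w_3}{w_j}}\Big),\qquad j=1,2,\\
\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|&\le\ell^C\Big(\sqrt{\frac nm}+w_3+\gamma\Big),
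\end{align*}
provided that either
\begin{enumerate}[i)]
\item $m\ge\ell^{C_0}m^*$, or
\item $L\ge\ell^{C_0}\sqrt n$ and $m\ge\ell^{C_0}n/w_2$.
\end{enumerate}
The error of $\hat\mu_j$ is also at most $C\sqrt{w_3/w_j}+\ell^C\sqrt{n/(w_jm)}$.
\end{thm}

\subsection{Main Ideas of the Proof}\label{ideas}

\noindent\textbf{Notation.} Unmarked norms are Euclidean or spectral. The letter $C$ and the symbols $O(\cdot)$, $\Omega(\cdot)$, $\asymp$ involve absolute constants only. We write $A\lesssim B$ for $A\le\ell^CB$, where $C$ does not depend on $C_0$. A hypothesis $A\ll B$ means $A\le\ell^{-C}B$ for a sufficiently large constant $C$. Probabilistic claims in the upper bound hold with probability at least $1-\ell^{-10}$, so a bound on an expectation suffices, by Markov's inequality. We use $O(\ell^3)$ such claims, and $\ell$ is large because $m\ge1/c_0$. For a noise rate $\epsilon$, put
\begin{equation}\label{kd}
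\kappa=\frac n{\sqrt m}+\epsilon,\qquad \delta=\sqrt{\frac nm}+\sqrt{\epsilon\kappa},\qquad\text{so that}\quad\epsilon\le\delta\le2\kappa .
\end{equation}
A direction $u\neq0$ is \emph{separating} if $u\cdot\Delta\ge\ell\sqrt{u^T\Sigma u}$.

As in \cite{XM}, we call on estimators for one component.

\begin{defi}[Noisy 1-GMM]\label{P2}
We observe independent samples from $(1-\epsilon)N(\mu,\Sigma)+\epsilon Q$, where $Q$ is arbitrary and $\epsilon$ is at most a small constant. The task is to estimate $\mu$ and $\Sigma$.
\end{defi}

\begin{lemma}[Mean recovery in {\cite[Theorem 1.3]{DKP}}]\label{mean}
Let $\epsilon$ be at most a small constant and $\tau\ge\epsilon$. Let $x_1,\dots,x_m$ have average $\bar x$, and suppose that $\|\frac1m\sum_{i\notin J}(x_i-\bar x)(x_i-\bar x)^T-I\|\le\tau$ whenever $|J|\le C\epsilon m$. If $X$ is obtained by replacing at most $\epsilon m$ of the points, then a polynomial-time algorithm $\mathrm{ROBUSTMEAN}(X,\epsilon)$ returns a point within $O(\sqrt{\epsilon\tau})$ of $\bar x$.
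\end{lemma}

The cited theorem also asks that the means of these subsets lie within $O(\sqrt{\epsilon\tau})$ of $\bar x$. This follows from our hypothesis by the Cauchy--Schwarz inequality on $J$.

\begin{lemma}[Covariance recovery]\label{cov}
For Problem~\ref{P2} with $m\gg n+\epsilon^2n^2$, the output of $\mathrm{ROBUSTCOV}(\epsilon)$ satisfies $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le\min\{1/2,\ell^C\delta\}$.
\end{lemma}

This is a sharper form, for independent noise, of the result of \cite{DHPT}. We prove it in Appendix~\ref{appcov}, because we need the same argument when the clean data are a mixture. The next three lemmas cover Steps 2, 3 and 4.

\begin{lemma}[Distant component]\label{far}
If $L\gg\sqrt n$ and $m\gg n/w_2$, Step 2 lists a separating direction.
\end{lemma}

\begin{lemma}[Fourth moments]\label{four}
If $\lambda\gg1$ and $m\gg n/w_2+m_4(1+L^2/n)$, Step 3 lists a separating direction.
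\end{lemma}

\begin{lemma}[Third moments]\label{three}
If $\lambda\gg1$ and $m_3+(w_3/w_2)^{2/3}m_4\ll m\le m_4$, then $\mathrm{SKEWNESS}$ with batch size $m$ returns a separating direction, up to sign.
\end{lemma}

Lemma~\ref{three} is the main step. After whitening, the third-moment tensor of the clean mixture is a multiple of $v^{\otimes3}$, where $v$ is the direction of $\Delta$. Three obstacles stand in the way of using it.

First, the noise must be filtered while the rare component is kept. We use a test on four-cycles of inner products, which the clean mixture passes when $m\le m_4$. Second, the empirical tensor is mostly sampling error, so it cannot serve as an estimate. We use it instead as a linear map $T$ that compresses quadratic features from dimension $n^2$ to dimension $n$. On a new batch, the compressed features can be filtered far more accurately, and their cross-covariance with the data reveals $v$. Third, a handful of outliers can pass the filter and still cancel the signal in $T$. We add Gaussian noise to $T$ in such a way that these same outliers then restore it.

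\smallskip
\noindent\textbf{Proof Sketch of Theorem \ref{main}.} Let $C_1$ be an exponent that serves for $\ll$ in Lemmas~\ref{far}--\ref{three}, and take $C_0$ much larger. If $L\ge\ell^{C_1}\sqrt n$, Lemma~\ref{far} applies. Otherwise we are in case (i). If $m\ge\ell^{4C_1}m_4$, Lemma~\ref{four} applies. If not, the batch size in Step 4 is at most $m_4$, and Lemma~\ref{three} applies. So the list always contains a separating direction, up to sign. Steps 5 and 6 then produce two instances of Problem~\ref{P2}. Appendix~\ref{appmain} completes the argument.

\smallskip
\noindent\textbf{Remark 1.} Several ingredients are borrowed. Bounding the second moments of all small subsets through traces of powers and graph matrices is the idea of \cite{DHPT}; we apply it to two Gram matrices in alternation. Filtering is from \cite{DKKLMS}, deletion in proportion to the squared entries of an eigenvector appears in \cite{AJKSZ}, repeated whitening in \cite{CDGW}, and tensor unfolding in \cite{RM}.

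\smallskip
\noindent\textbf{Remark 2.} Lemma~\ref{three} does not need the term $n/w_2$. Adding $N(0,I/n)$ to the samples in the model of \cite{EMG} gives Problem~\ref{P1} with $w_3=0$ and $L=1/w_2$. For $n^{-1/2}\ll w_2\le c_0$, the lemma therefore recovers their planted direction from $w_2n^{3/2}$ samples, up to logarithmic factors.

\section{Tightness}

The terms $\sqrt{n/(w_jm)}+w_3/w_j$ and $\sqrt{n/m}+w_3$ are unavoidable even if every sample comes labelled with a component, by the lower bounds for one Gaussian in \cite{CGR}. They are also all that an inefficient estimator pays once $m\gg n/w_2$: it can maximise over all $u$ in Step 5 and apply the depth estimators of \cite{CGR} to each side. The other terms are therefore computational.

For two laws $\mathbb P,\mathbb Q$ of the whole sample, let $\Adv_D$ be the supremum of $|\E_{\mathbb P}f-\E_{\mathbb Q}f|/\sqrt{\Var_{\mathbb Q}f}$ over non-constant polynomials $f$ of degree at most $D$. A vanishing advantage at polylogarithmic degree is the standard evidence that no efficient test exists \cite{KWB}. Our constructions hide a direction, as in \cite{DKS,MW,EMG,DHPT}. Below, $\mathbb P$ draws a random unit vector $v$ and then $m$ samples from $P_v$.

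\begin{thm}[Low-Degree Lower Bounds]\label{lower}
There is an absolute constant $C$ such that, for all weights satisfying Assumption 1, all $\lambda\ge1$ and all $n,D\ge2$, there are instances of Problem~\ref{P1} with these weights and this separation as follows.
\begin{enumerate}[i)]
\item If $L\le\sqrt n/D^C$ and $m\le(m_3+(w_3/w_2)^{2/3}m_4)/D^C$, there are instances $P_v$ with $\Adv_D\le1/D$ against $\mathbb Q=N(0,I)^{\otimes m}$.
\item If $w_3^2m\ge1$ and $\gamma\le1$, put $s=\gamma/D^C$. There are an instance $P_0$ with $\Sigma=I$ and instances $P_v$ with $\Sigma=I-svv^T$, such that $\Adv_D\le1/D$ against $\mathbb Q=P_0^{\otimes m}$, and each $\mu_j$ differs between $P_0$ and $P_v$ by $\Omega(\sqrt{sw_3/w_j})$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{applow}. It also shows that, for $\lambda\ge C\log(1/w_2)$, estimating both means to error $1$ solves the testing problem in (i). In (ii), an estimator with error well below the stated differences solves the testing problem directly. If $w_3^2m<1$, then $\gamma<\sqrt{n/m}$, and the terms with $\gamma$ in Theorem~\ref{main} are dominated by the others.

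\smallskip
\noindent\textbf{Remark 3.} Assumption 1 cannot be weakened to the ordering $w_1>w_2>w_3$. At weights $(0.344,0.34,0.316)$ and any separation, the advantage stays small until $m$ is of order $(n/D)^{10}$; see Appendix~\ref{applow}.

\section{Sensitivity}

Algorithm~\ref{alg1} does not take $\lambda$ as input, and rough values of the weights are enough.

\begin{prop}
Let the algorithm be given $w_2'\in[w_2/2,3w_2/2]$ and $w_3'\in[w_3,c_0w_2]$ instead of $w_2$ and $w_3$. Then Theorem~\ref{main} holds with $w_3'$ in place of $w_3$.
\end{prop}

\begin{proof}
The proofs use the input $w_3$ only as an upper bound on the noise rate. The input $w_2$ sets the rates passed to the subroutines, which remain upper bounds of the right order. It also sets the quantile level, which Appendix~\ref{appmain} allows to be anywhere in $[1-3w_2/4,1-w_2/4]$.
\end{proof}

\section{Illustrations}

When $\lambda\ge1/w_2$, the threshold is $m^*=n/w_2+w_2n^{3/2}+w_3^{2/3}w_2^{4/3}n^2$. Table~\ref{tab} evaluates it. At a constant weight, noise is free up to $w_3=n^{-3/4}$, and then raises the exponent continuously from $3/2$ to $2$. The easiest weight is $n^{-1/4}$ without noise and $n^{-1/3}$ with the most noise. For rarer components, efficiency costs only logarithmic factors in $m^*$.

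\begin{table}[H]
\centering
\begin{tabular}{l|cccc}
 & $w_2=c_0$ & $w_2=n^{-1/4}$ & $w_2=n^{-1/3}$ & $w_2=n^{-2/5}$\\ \hline
$m^*$ for $w_3=0$ & $n^{3/2}$ & $n^{5/4}$ & $n^{4/3}$ & $n^{7/5}$\\
$m^*$ for $w_3=n^{-1/2}$ & $n^{5/3}$ & $n^{4/3}$ & $n^{4/3}$ & $n^{7/5}$\\
$m^*$ for $w_3=c_0w_2$ & $n^{2}$ & $n^{3/2}$ & $n^{4/3}$ & $n^{7/5}$\\ \hline
Unlimited time & $n$ & $n^{5/4}$ & $n^{4/3}$ & $n^{7/5}$\\
Bound of \cite{XM} & $\ge n^2$ & $\ge n^2$ & $\ge n^2$ & $\ge n^2$
\end{tabular}
\caption{Sample sizes for well-separated components, up to logarithmic factors.}\label{tab}
\end{table}

\section{Discussion}

Theorems~\ref{main} and \ref{lower} answer the tightness question of \cite{XM} under Assumption 1, up to logarithmic factors in the sample size, the error and the separation. The lower bounds are theorems about polynomials and only evidence about general algorithms. Lattice methods can beat such bounds without noise at exponentially large separation \cite{ZSWB}, where $\ell$ is no longer logarithmic in $n$. We have not optimised the powers of $\ell$ or the running time, and we report no experiments. It remains open to treat constant $\lambda$, to remove $\chi$, and to find the threshold for several rare components.

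\appendix

\section{Algorithms}\label{algs}

Each exponent $C$ below is a constant determined by the corresponding proof. For pairs $(y_i,z_i)$ and a set $S$ of indices, let $M_S$ be the symmetric matrix, indexed by ordered pairs from $S$, with entries
\[
M_S[(i,i'),(j,j')]=(y_i\cdot y_j)(z_j\cdot z_{i'})(y_{i'}\cdot y_{j'})(z_{j'}\cdot z_i)
\]
if the four indices are distinct, and zero otherwise. The \emph{contrasts} of four samples are
\[
r=\tfrac12(x^1+x^2-x^3-x^4),\qquad y=\tfrac12(x^1-x^2+x^3-x^4),\qquad z=\tfrac12(x^1-x^2-x^3+x^4).
\]
When several filters act on a batch, each is run on the whole batch, and an index \emph{survives} if none discards it.

\begin{algorithm}[H]
\caption{TRIM$((y_i,z_i)_{i\le m},T,\epsilon)$}
\begin{algorithmic}[1]
\STATE Let $\psi_i=T(y_i\otimes z_i)$ and $K=\lfloor\ell^C\epsilon m\rfloor$.
\STATE Minimise the top eigenvalue of $\frac1m\sum_i\omega_i\psi_i\psi_i^T-TT^T$, to accuracy $1/m$, over $\omega\in[0,1]^m$ with $\sum_i(1-\omega_i)\le K$.
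\STATE Discard every $i$ with $\omega_i<1/2$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{PRUNE$((x_i)_{i\le m},\epsilon)$: apply the following filter $\lceil\ell\rceil$ times}
\begin{algorithmic}[1]
\STATE Take a new batch $(x_i')$ from the same law. Let $y_i=(x_i+x_i')/\sqrt2$ and $z_i=(x_i-x_i')/\sqrt2$.
\STATE Let $R=\ell^Cn$ and $\Lambda=\ell^Cmn^2$. Discard every $i$ with $\|y_i\|^2>R$ or $\|z_i\|^2>R$.
\STATE If $m>n^2$, run TRIM$((y_i,z_i)_{i\le m},I,\epsilon)$ and skip the next two steps.
\STATE While two remaining indices have $|y_i\cdot y_j|>\sqrt R$ or $|z_i\cdot z_j|>\sqrt R$, discard both.
\STATE While the remaining set $S$ has $\|M_S\|>2\Lambda$, take a unit eigenvector $f$ for an eigenvalue of largest modulus, draw $(i,i')$ with probability $f_{(i,i')}^2$, and discard $i$ and $i'$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{WHITEN$(\epsilon)$}
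\begin{algorithmic}[1]
\STATE Let $H=2\chi I$ and $\eta=2\chi^2$. Repeat the next two steps $\lceil C\ell\rceil$ times, and return $H$.
\STATE Whiten a new batch of contrasts $r_i$ by $H$, run PRUNE at rate $\epsilon$, and let $\hat\Gamma=\frac1m\sum r_ir_i^T$ over the survivors.
\STATE With $\phi=\ell^C(\delta+\sqrt{\epsilon\min\{1,\eta\}})$, set $H\gets H^{1/2}(\hat\Gamma+\phi I)H^{1/2}$ and $\eta\gets2\phi(1+\eta)$.
\end{algorithmic}
\end{algorithm}

ROBUSTCOV$(\epsilon)$ runs WHITEN$(4\epsilon)$ if $\epsilon\le\ell^{-C}$, and the estimator of \cite{DKKLMS} otherwise.

\begin{algorithm}[H]
\caption{SKEWNESS (all subroutines run at rate $\epsilon=4w_3$)}
\begin{algorithmic}[1]
\STATE Let $H=\text{WHITEN}(\epsilon)$, and whiten all further samples by $H$.
\STATE Take a batch of contrasts $(r_i,y_i,z_i)$. Run PRUNE on each of the three sequences, and TRIM with $T=I$ on each of the three pairs of sequences.
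\STATE Draw independent $h_i\sim N(0,I_n)$. Let $\hat T=\frac1m\sum(r_i+h_i)(y_i\otimes z_i)^T$ over the survivors, and $T=\hat T/(\ell^C\kappa)$.
\STATE Take a new batch of contrasts. Run PRUNE on $(r_i)$ and TRIM on $(y_i,z_i)$ with this $T$.
\STATE Return the top left singular vector of $G=\frac1m\sum r_i\,(T(y_i\otimes z_i))^T$, summed over the survivors.
\end{algorithmic}
\end{algorithm}

Every pass through a while loop discards an index, and TRIM is a semidefinite program. Thus all routines take polynomially many arithmetic operations.

\section{Proof of Lemma \ref{cov}}\label{appcov}

We couple a batch $(x_i)$ with independent clean samples $(x_i^\circ)$, so that $x_i=x_i^\circ$ outside a set $\B$. This set contains each index independently with probability $O(\epsilon)$. A set of indices is \emph{small} if it has $\lesssim\epsilon m$ elements, so $\B$ is small. Until the last paragraph of this appendix we assume $\delta\ll1$. In particular $m\ge n$ and $\epsilon\kappa\le1$.

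Call a clean law \emph{regular} if it is the law of $g+\theta v$, where $v$ is a fixed unit vector, $g$ is a centred Gaussian, $\theta$ is an independent centred scalar, the covariance $\Gamma$ satisfies $\Gamma\preceq I$, and for some $a\ge1$,
\begin{equation}\label{reg}
|\theta|=O(a),\qquad a^2\le\sqrt n,\qquad \E\theta^4+\epsilon a^4=O(\kappa).
\end{equation}
Let $e\in[0,1]$ satisfy $\Gamma\succeq(1-e)I$. A \emph{regular pair} is $(y,z)=(g+\alpha v,\,g'+\beta v)$, where both laws are regular with the same $a$ and $\Gamma$, and $g$, $g'$, $(\alpha,\beta)$ are independent. The clean pairs formed in PRUNE are regular.

We use two standard estimates; see \cite{V} for the inequalities named. Say that $\xi$ has \emph{size} $d$ if $(\E\|\xi\|^{2q})^{1/q}\le(q\ell)^Cd$ for all $q\ge1$. For independent copies of $(\xi,\zeta)$, of sizes $d,d'$ and dimensions at most $n^2$, truncation and the matrix Bernstein inequality give
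\begin{equation}\label{bern}
\Big\|\frac1m\sum_i\xi_i\zeta_i^T-\E\xi\zeta^T\Big\|\lesssim\sqrt{\frac{d(1+\|\E\zeta\zeta^T\|)+d'(1+\|\E\xi\xi^T\|)}m}+\frac{\sqrt{dd'}}m .
\end{equation}
For independent copies of a centred Gaussian $g$ of covariance at most $I$, and a fixed $A$ with $\|A\|\le1$, Chevet's inequality, Gaussian concentration and a union bound give
\begin{equation}\label{sub}
\Big\|\sum_{i\in J}Ag_ig_i^TA^T\Big\|\lesssim|J|+\|A\|_F^2\qquad\text{for all }J .
\end{equation}
By \eqref{reg} and \eqref{sub}, clean samples from a regular law satisfy
\begin{equation}\label{clean}
\Big\|\sum_{i\in J}x_i^\circ x_i^{\circ T}\Big\|\lesssim n+a^2|J|\lesssim n+\sqrt{|J|m\kappa}\qquad\text{for all small }J .
\end{equation}

\begin{lemma}[TRIM]\label{trim}
Let the clean pairs be regular. Let $T$ be a fixed $d\times n^2$ matrix, $n\le d\le n^2$, with $\|T\|\le1$ and $\|T(v\otimes\cdot)\|_F^2+\|T(\cdot\otimes v)\|_F^2\lesssim\sqrt d$. Put $\rho=\|T(v\otimes v)\|$, $\nu=\E\alpha^4+\E\beta^4$ and
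\[
\tau=\sqrt{d/m}+d/m+\epsilon a^2+e+\rho^2\nu .
\]
Then TRIM discards a small set, and $\|\frac1m\sum_{i\in J}\psi_i\psi_i^T\|\lesssim\tau$ for every small set $J$ of survivors. The clean features $\psi_i^\circ$ satisfy the same bound for every small $J$. For $T=I$, the hypotheses hold and $\tau\lesssim\kappa+\kappa^2+e$.
\end{lemma}

\begin{proof}
With $\psi'=T(g\otimes g')$, we have
\begin{equation}\label{split}
\psi^\circ=\psi'+\alpha T(v\otimes g')+\beta T(g\otimes v)+\alpha\beta T(v\otimes v).
\end{equation}
Each term has size $d$, because $a^2\le\sqrt d$. Conditioning on $(\alpha,\beta)$ shows that $y\otimes z$ has second moment $\Gamma\otimes\Gamma+\mathrm{Cov}(\alpha^2,\beta^2)\,vv^T\otimes vv^T$. Hence $\|\E\psi^\circ\psi^{\circ T}-TT^T\|\le2e+\rho^2\nu$, and \eqref{bern} gives
\begin{equation}\label{full}
\Big\|\frac1m\sum_i\psi_i^\circ\psi_i^{\circ T}-TT^T\Big\|\lesssim\tau .
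\end{equation}

Let $J$ be small. We bound $\frac1m\sum_J\psi_i^\circ\psi_i^{\circ T}$ term by term in \eqref{split}. By \eqref{sub}, the two middle terms contribute $\lesssim a^2(|J|+\sqrt d)/m\lesssim\tau$. The last contributes at most $\frac{\rho^2}m\sum_i\alpha_i^2\beta_i^2\lesssim\rho^2\nu$. For the first, let $f(t)=\min\{t^2,\ell^4\}$ and let $u$ be a unit vector. Then
\[
\frac1m\sum_{i\in J}(u\cdot\psi_i')^2\le\frac{\ell^4|J|}m+\frac1m\sum_{i\le m}(u\cdot\psi_i')^2-\frac1m\sum_{i\le m}f(u\cdot\psi_i').
\]
Uniformly in $u$, each of the two averages is within $\ell^C(\sqrt{d/m}+d/m)$ of its expectation. This follows from \eqref{bern} for the first, and from symmetrisation and contraction for the second. The two expectations differ by at most $1/m$, since $u\cdot\psi'$ is a Gaussian bilinear form of variance at most one and so has an exponential tail. This proves the claim for the clean features.

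The indicator of the complement of $\B$ is feasible in TRIM, so the value attained is $\lesssim\tau$ by \eqref{full}. The vector $(1-\omega_i\mathbf 1_{i\notin\B})_i$ is a convex combination of indicators of sets with at most $2K$ elements. By \eqref{full} and the previous paragraph, $\frac1m\sum_{i\notin\B}\omega_i\psi_i\psi_i^T\succeq TT^T-\ell^C\tau I$. Subtracting gives $\|\frac1m\sum_{i\in\B}\omega_i\psi_i\psi_i^T\|\lesssim\tau$. Survivors have $\omega_i\ge1/2$, and at most $2K$ indices are discarded.
\end{proof}

\begin{lemma}[Four-cycles]\label{cycle}
For $n\le m\le n^2$ independent copies of a regular pair, $\E\|M_{[m]}\|\lesssim mn^2$.
\end{lemma}

\begin{proof}
We use the iterated non-commutative Khintchine inequality \cite{BLNV}. Let $g^1,\dots,g^q$ be independent standard Gaussian vectors and $A_{s_1\dots s_q}$ fixed matrices, with all dimensions at most $N$. Then $\E\|\sum g^1_{s_1}\cdots g^q_{s_q}A_{s_1\dots s_q}\|$ is at most $C_q\log^{q/2}(2N)$ times the largest norm of a \emph{flattening}. A flattening is the matrix of all coefficients, with each $s_k$ appended to either the row or the column index.

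Colour the indices independently and uniformly with four colours. Let $M'$ keep the entries in which $i,j,i',j'$ have colours $1,2,3,4$. Then $M_{[m]}$ is $256$ times the average of $M'$, so we may fix a colouring and bound $\E\|M'\|$. Each entry of $M'$ is affine in each Gaussian vector. By Jensen's inequality, we may therefore add independent Gaussians and assume that $g$ and $g'$ are standard. Rotate so that $v$ is the first basis vector, and condition on the first coordinates $\alpha_i',\beta_i'$ of $y_i,z_i$. By \eqref{reg} and $\kappa\ge1$,
\begin{equation}\label{wts}
\E\sum_i(\alpha_i'^2+\beta_i'^2)\lesssim m,\qquad\E\max_i(\alpha_i'^2+\beta_i'^2)\lesssim\sqrt n,\qquad\E\sum_i\alpha_i'^2\beta_i'^2\lesssim m\kappa\lesssim U,
\end{equation}
where $U=n\sqrt m$.

Split each of the four inner products into its first coordinate and the rest, and call the rest a \emph{Gaussian edge}. This gives $16$ terms of the above form with $q\le8$. Each is a sum over four sample indices and one coordinate index per Gaussian edge. A sample index carries the weight $1$ if it meets two Gaussian edges, $\alpha'$ or $\beta'$ if it meets one, and $\alpha'\beta'$ if it meets none. Coordinate indices carry the weight $1$.

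Fix a flattening. Call a summation index \emph{shared} if it occurs in both the row and the column index. The flattening is block diagonal in the shared indices, with blocks of rank one. Its squared norm is thus a product over the summation indices, in which a shared index contributes its largest squared weight and an unshared one the sum of its squared weights.

A Gaussian edge joins one of the row indices $i,i'$ to one of the column indices $j,j'$. If its coordinate index is unshared, both of its Gaussian factors lie on the same side, so one of its endpoints is shared. This coordinate index contributes at most $n=\sqrt U\sqrt{U/m}$. Charge $\sqrt U$ to a shared endpoint and $\sqrt{U/m}$ to the other endpoint, noting that $1\le U/m\le U$. By \eqref{wts}, the expected total factor of a sample index is now, up to powers of $\ell$, at most
\begin{itemize}
\item $U$, if it meets no Gaussian edge;
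\item $m\cdot U/m=U$, if it is unshared and meets one or two;
\item $\sqrt n\sqrt U\le U$, if it is shared and meets one;
\item $\sqrt U\sqrt U=U$, if it is shared and meets two.
\end{itemize}
The colour classes are independent, so the flattening has expected squared norm $\lesssim U^4=(mn^2)^2$. There are $O(1)$ terms and flattenings.
\end{proof}

\begin{lemma}[PRUNE]\label{prune}
If the clean law is regular, PRUNE discards a small set, all survivors have $\|x_i\|^2\lesssim n$, and every small set $J$ of survivors satisfies
\[
\Big\|\sum_{i\in J}x_ix_i^T\Big\|\lesssim n+\sqrt{|J|m(\kappa+e)} .
\]
\end{lemma}

\begin{proof}
Consider one repetition, and call a pair bad if either of its points is noise. Clean pairs pass the tests in Steps 2 and 4, since $a^2\le\sqrt n$. So at least half of the indices discarded there are bad. Step 3 is covered by Lemma~\ref{trim}. In Step 5, write $f=f_0+f_1$, where $f_0$ is the part on pairs of good indices. The corresponding principal submatrix has norm at most $\Lambda$ by Lemma~\ref{cycle}. The eigenvector equation gives $\|M_S\|\|f_0\|\le\Lambda\|f_0\|+\|M_S\|\|f_1\|$, so $\|f_1\|\ge\|f_0\|/2$. Each pass therefore discards a bad index with probability at least $1/5$. The expected number of passes is at most five times the number of bad indices, so the discarded set is small.

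Every index has a clean partner $x_i'$ in some repetition. Splitting $J$ into $\lceil\ell\rceil$ parts, we may assume that one repetition serves all of $J$. Let $t=|J|$, let $Y,Z$ have rows $y_i,z_i$ for $i\in J$, and put $s=\|Y^TY+Z^TZ\|$ and $s_0=n+\sqrt{tm\kappa}$. We have
\[
Y^TY+Z^TZ=\sum_J(x_ix_i^T+x_i'x_i'^T),\qquad Y^TZ+Z^TY=\sum_J(x_ix_i^T-x_i'x_i'^T).
\]
It suffices to bound $s$, and \eqref{clean} gives
\begin{equation}\label{self}
s\lesssim\|Y^TZ\|+s_0 .
\end{equation}
If $m>n^2$, then $\kappa\le2$, and Lemma~\ref{trim} with Cauchy--Schwarz gives $\|Y^TZ\|\le\|\sum_Jy_i\otimes z_i\|\lesssim\sqrt{tm(\kappa+e)}$, as required.

Let $m\le n^2$. Let $E$ and $F$ be $YY^T$ and $ZZ^T$ with their diagonals set to zero. In $\tr(EFEF)$, the terms with four distinct indices add up to $\mathbf 1^TM_J\mathbf 1\le2\Lambda t^2$. At most $2t^3$ other terms are non-zero, and each is at most $R^2$. Hence
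\begin{equation}\label{up}
\tr(EFEF)\le2\Lambda t^2+2t^3R^2\lesssim s_0^4 .
\end{equation}
Write $E=E_+-E_-$ for the positive and negative parts. Then $\|E_+\|\le s$, $\|E_-\|\le R$ and $\|F\|_F^2\le t^2R$. Since $\tr(E_-FE_-F)\ge0$,
\begin{equation}\label{down}
\tr(EFEF)\ge\tr(E_+FE_+F)-2\tr(E_+FE_-F)\ge\|E_+^{1/2}FE_+^{1/2}\|^2-2sR^2t^2 .
\end{equation}
From $F\succeq ZZ^T-RI$ and $E_+\succeq YY^T-RI$ we get
\[
\|E_+^{1/2}FE_+^{1/2}\|\ge\|Z^TE_+Z\|-Rs\ge\|Y^TZ\|^2-2Rs .
\]
Finally $t\lesssim\epsilon m\le m/\kappa\le m^{3/2}/n$, which gives $n^2t^2\lesssim(tn\sqrt m)^{3/2}\le s_0^3$. Together with \eqref{self}--\eqref{down}, these bounds yield $s^4\lesssim s_0^4+s_0^3s+s_0^2s^2$. Thus $s\lesssim s_0$.
\end{proof}

We will repeatedly write a sum over the survivors as the sum over all clean samples, minus a small set of clean terms, plus a small set of surviving terms. We call the last two groups the \emph{exceptional terms}.

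\begin{lemma}[WHITEN]\label{whiten}
Let the clean contrasts have covariance $\Gamma$ with $\chi^{-1}I\preceq\Gamma\preceq2\chi I$, and let them be regular after whitening by any $H\succeq\Gamma$. Then WHITEN returns $H$ with $\Gamma\preceq H\preceq(1+\ell^C\delta)\Gamma$.
\end{lemma}

\begin{proof}
We maintain $\Gamma\preceq H\preceq(1+\eta)\Gamma$, which holds at the start. Given this, we may take $e=\min\{1,\eta\}$. Apply \eqref{bern} to the clean sum, and \eqref{clean} and Lemma~\ref{prune} to the exceptional terms. They show that $\hat\Gamma$ is within $\phi$ of the whitened covariance. So the new matrix lies between $\Gamma$ and $\Gamma+2\phi H$, and the invariant is preserved. As $\epsilon\le\delta\ll1$, the new value of $\eta$ is at most $\eta/2+\ell^C\delta$. After $C\ell$ rounds, $\eta\lesssim\delta$.
\end{proof}

We can now prove Lemma~\ref{cov}. If $\epsilon\le\ell^{-C}$, then $\delta\ll1$, and Lemma~\ref{whiten} applies with $\theta=0$ and $a=1$. Otherwise $m\gg n^2/\epsilon^2$. With this many samples, the estimator of \cite{DKKLMS} has error $O(\epsilon\log^{3/2}(1/\epsilon))$ in total variation, hence in relative spectral norm. This is at most $\min\{1/2,\ell^C\delta\}$. \qed

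\section{Proof of Lemma \ref{three}}

Here $\epsilon=4w_3$. The hypotheses give $L\le\sqrt n$, $w_3\ll w_2$ and $\kappa\asymp n/\sqrt m\ge w_2L^2$. We also have
\[
\frac{\kappa\delta}{w_2^2L^3}\asymp\frac{m_3}m+\Big(\frac{(w_3/w_2)^{2/3}m_4}m\Big)^{3/4}.
\]
Consequently,
\begin{equation}\label{gap}
\kappa\delta\ll w_2^2L^3\qquad\text{and}\qquad\delta\ll w_2L\le1 .
\end{equation}

\noindent\textbf{(i) Whitening.} The clean law is now the mixture itself. A clean sample is $\mu_1+g+\zeta\Delta$, where $g\sim N(0,\Sigma)$ and $\zeta$ is Bernoulli with mean $p=w_2/(w_1+w_2)$. The three contrasts are centred and have independent Gaussian parts. Each has covariance $\Gamma=\Sigma+p(1-p)\Delta\Delta^T$. Put $\sigma^2=1/(1+p(1-p)\lambda)$, so that $\|\Gamma^{-1/2}\Delta\|^2=\lambda\sigma^2\asymp L$.

After whitening by $H\succeq\Gamma$, write $\Delta=Av$ with $\|v\|=1$, so that $A^2=O(L)$. The scalar part $\theta$ of a contrast satisfies $|\theta|\le A$, and it is non-zero with probability at most $4p$. So \eqref{reg} holds with $a^2=L$, and any two contrasts form a regular pair with $\nu=O(w_2L^2)$. By Lemma~\ref{whiten}, from Step 2 on we have $e\lesssim\delta$ and $A^2\ge(1-e)\lambda\sigma^2$. The three signs of each sample in $r,y,z$ have product $+1$, so
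\[
\E\,r^\circ\otimes y^\circ\otimes z^\circ=b\,v^{\otimes3},\qquad b=\tfrac12p(1-p)(1-2p)A^3\asymp w_2L^{3/2}.
\]
By \eqref{gap}, $\kappa\delta\ll b^2$.

\smallskip
\noindent\textbf{(ii) Upper bounds on $\hat T$.} We claim that
\begin{equation}\label{Tup}
\|\hat T\|+\|\hat T(v\otimes\cdot)\|_F+\|\hat T(\cdot\otimes v)\|_F\lesssim\kappa .
\end{equation}
Let $S$ be the set of survivors, and first omit the vectors $h_i$. The expectation of the clean average has norm $b\lesssim\kappa$. Its sampling error is $\lesssim\kappa$, by \eqref{bern} with sizes $n$ and $n^2$. By Cauchy--Schwarz, \eqref{clean} and Lemmas~\ref{trim} and \ref{prune}, the exceptional terms contribute $\lesssim\sqrt{\delta(\kappa+\kappa^2)}\lesssim\kappa$. So $\|\frac1m\sum_Sr_i(y_i\otimes z_i)^T\|\lesssim\kappa$. The same argument applies with $r$ exchanged for $y$ or $z$. Multiplying those two matrices by $v^T$ gives the two Frobenius bounds.

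For the part containing the $h_i$, let $\Psi$ have rows $y_i\otimes z_i$, $i\in S$. Then $\|\Psi\|_F^2\lesssim mn^2$, and $\|\Psi\|^2\lesssim m+n^2$ by \eqref{full} and Lemma~\ref{trim}. Taking expectations over the $h_i$ alone, and using Chevet's inequality in the first bound,
\begin{gather*}
\E\Big\|\sum_Sh_i(y_i\otimes z_i)^T\Big\|\le\|\Psi\|_F+\sqrt n\|\Psi\|\lesssim n\sqrt m,\\
\E\Big\|\sum_S(v\cdot y_i)h_iz_i^T\Big\|_F^2=n\sum_S(v\cdot y_i)^2\|z_i\|^2\lesssim n^2m .
\end{gather*}
The last step uses $\sum_S(v\cdot y_i)^2\lesssim m$, from \eqref{bern} and Lemma~\ref{prune}. The same holds with $y$ and $z$ exchanged, which proves \eqref{Tup}.

\smallskip
\noindent\textbf{(iii) A lower bound on $\hat T$.} We claim that $\|\hat T(v\otimes v)\|\gtrsim b$. Put $\pi_i=(v\cdot y_i)(v\cdot z_i)$ and
\[
W=\frac1m\sum_S(v\cdot r_i)\pi_i,\qquad V=\frac1m\Big(n\sum_S\pi_i^2\Big)^{1/2}.
\]
Given the data, $\hat T(v\otimes v)$ has law $N(\xi,V^2I/n)$, where $v\cdot\xi=W$. A centred Gaussian gives more mass to a centred ball than any of its translates does, so $\|\hat T(v\otimes v)\|\gtrsim V$. Also $\|\xi\|\le\|\hat T(v\otimes v)\|+\ell V$. It therefore suffices to prove $|W|+V\gtrsim b$.

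The clean version of $W$ has mean $b$ and variance $O((1+w_2L^3)/m)$. This variance is $\ll b^2$, because $m\gg m_3\ge\max\{1/(w_2^2L^3),1/w_2^2\}$. The clean exceptional terms contribute $\lesssim\epsilon L^{3/2}\ll b$.

It remains to treat $S\cap\B$. Sort these indices by decreasing $t_i=(v\cdot r_i)^2+(v\cdot y_i)^2+(v\cdot z_i)^2$. By Lemma~\ref{prune},
\[
t_{(1)}+\dots+t_{(k)}\lesssim n+\sqrt{km\kappa}\qquad\text{for all }k\le|S\cap\B| .
\]
For $k>\kappa$ the second term dominates, so $t_{(k)}\lesssim\sqrt{m\kappa/k}$. These indices contribute to $W$ at most
\[
\frac1m\sum_{\kappa<k\le|S\cap\B|}t_{(k)}^{3/2}\lesssim\epsilon^{1/4}\kappa^{3/4}\le\sqrt{\kappa\delta}\ll b .
\]
The indices of rank at most $\kappa$ have $\sum t_i\lesssim n+\kappa\sqrt m\lesssim n$. By Cauchy--Schwarz they contribute $\lesssim V$. Hence $b/2\le|W|+\ell^CV$, which proves the claim.

\smallskip
\noindent\textbf{(iv) The second batch.} By (ii) and (iii), $T$ satisfies the hypotheses of Lemma~\ref{trim} with $d=n$, and $\rho=\|T(v\otimes v)\|\gtrsim b/\kappa$. It is independent of the new batch. Since $\epsilon L\lesssim\sqrt{\epsilon\kappa}\le\delta$, that lemma holds with $\tau\lesssim\delta+\rho^2w_2L^2$.

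The clean version of $G$ has expectation $b\,v\,T(v\otimes v)^T$, a matrix of rank one and norm $b\rho$. By \eqref{bern}, its sampling error is $\lesssim\sqrt{(n/m)(1+\rho^2w_2L^2)}$. By Cauchy--Schwarz, the exceptional terms contribute $\lesssim\sqrt{\delta\tau}$. Thus
\[
\frac{\|G-b\,v\,T(v\otimes v)^T\|}{b\rho}\lesssim\frac{\delta+\rho\sqrt{\delta w_2L^2}}{b\rho}\lesssim\frac{\kappa\delta}{b^2}+\sqrt{\frac\delta{w_2L}}\ll1,
\]
by \eqref{gap}. By Wedin's perturbation theorem, the output $u$ satisfies $\|u-v\|\ll1$, up to sign.

In the whitened coordinates, $\Sigma\preceq I$ and $v^T\Sigma v\le1-p(1-p)A^2\le\sigma^2+e$. Moreover $(u\cdot\Delta)^2\ge\lambda\sigma^2/4=\Omega(1)$. Therefore
\[
\frac{u^T\Sigma u}{(u\cdot\Delta)^2}=O\Big(\frac1\lambda+e+\|u-v\|^2\Big)\le\ell^{-2},
\]
and $u$ is separating. \qed

\section{Proofs of Lemmas \ref{far} and \ref{four}}

In both lemmas $m\gg n+w_2^2n^2$, because $w_2\le n^{-1/2}$ in the first and $m_4\ge w_2^2n^2$ in the second. Apply Lemma~\ref{cov} with $\epsilon=3w_2$, counting the rare component as noise. After whitening by $\tilde\Sigma$, we have $\frac23I\preceq\Sigma\preceq2I$, $\|\Sigma-I\|\lesssim\delta$ and $\|\Delta\|^2\asymp\lambda$.

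For Lemma~\ref{far}, take the first sample of $X$ from each component. Their difference is $u=\Delta+\sqrt2g$ with $g\sim N(0,\Sigma)$. Then $u\cdot\Delta\ge\|\Delta\|^2/2$ and $u^T\Sigma u\lesssim\lambda+n$. Since $\lambda\gg\sqrt n$, the direction $u$ is separating.

For Lemma~\ref{four}, note that $m_4L^2/n=n/(w_2L)^2$, so the hypotheses give $\delta\ll w_2\lambda$. Write the clean samples as $\mu_1+g_i+\zeta_i\Delta$. By Chernoff's bound, $\bar\zeta\asymp w_2$, and $X$ differs from the clean samples in at most $4c_0w_2m$ places and from $(\mu_1+g_i)$ in at most $3w_2m$ places.

By \eqref{bern} and \eqref{sub}, the points $\mu_1+g_i$ satisfy the hypothesis of Lemma~\ref{mean} with $\tau\lesssim\delta$. So the call at rate $3w_2$ returns $\mu_1+\bar g$ with an error $\lesssim\sqrt{w_2\delta}\ll w_2\sqrt\lambda$.

For the other call, let $|J|=O(w_2m)$. By \eqref{sub} and Cauchy--Schwarz,
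\[
\Big\|\sum_{i\notin J}(\zeta_i-\bar\zeta)(g_i-\bar g)\Big\|=\Big\|\sum_{i\notin J,\,\zeta_i=1}(g_i-\bar g)+\bar\zeta\sum_{i\in J}(g_i-\bar g)\Big\|\lesssim m\sqrt{w_2\delta}.
\]
Expanding their second moments, we see that the clean samples satisfy the hypothesis of Lemma~\ref{mean} with
\[
\tau=O(w_2\lambda)+\ell^C(\delta+\sqrt{w_2\lambda\delta})=O(w_2\lambda).
\]
So the call at rate $4c_0w_2$ returns $\mu_1+\bar g+\bar\zeta\Delta$ with an error $O(\sqrt{c_0}\,w_2\sqrt\lambda)$. For small $c_0$, the listed difference $u$ satisfies $\|u-\bar\zeta\Delta\|\le\bar\zeta\|\Delta\|/2$. Hence $u\cdot\Delta=\Omega(\sqrt{\lambda\,u^T\Sigma u})$, and $u$ is separating. \qed

\section{Proof of Theorem \ref{main}}\label{appmain}

By the case analysis in Section~\ref{ideas}, one of the $O(m^2)$ candidates in Step 5 is separating. Fix a candidate $u$. By scaling and translating, assume $u^T\Sigma u=1$ and $u\cdot\mu_1=0$, and put $d=u\cdot\Delta$. The event $u\cdot x\ge d-1$ has probability at least $0.84w_2$. The event $u\cdot x\ge\max\{d+1,4\sqrt\ell\}$ has probability at most $0.2w_2$. As $w_2m\gg1$, Chernoff's bound shows that, for all candidates and all $t\in[w_2/4,3w_2/4]$,
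\[
d-1\le q_u(1-t)\le\max\{d+1,4\sqrt\ell\},\qquad|q_u(1/2)|\le0.1,\qquad1\le q_u(3/4)-q_u(1/4)\le2 .
\]
A separating candidate therefore scores at least $\ell/3$, and so does the winner. The winner must then have $d\ge\ell/4$ and $|q_u(1-t)-d|\le1$. The threshold in Step 6 is thus at least $\ell/9$ standard deviations from both means, and no Gaussian sample lands on the wrong side.

We may therefore analyse the procedure that assigns Gaussian samples by their true labels. Side $j$ is then an instance of Problem~\ref{P2} with noise rate at most $w_3/w_j$, and it has at least $0.9w_jm$ points per batch. We have $m\gg n+w_3^2n^2$. In case (i) this follows from $m^*\ge(w_3/w_2)^{2/3}w_2^2n^2\ge w_3^2n^2$, and in case (ii) from $w_3\le n^{-1/2}$. Lemma~\ref{cov} now gives the bound for $\hat\Sigma$, with $\delta\asymp\sqrt{n/m}+w_3+\gamma$.

By Chernoff's bound, the fraction of noise in $X_j$ is at most the rate $\epsilon_j$ used in Step 8. By \eqref{bern} and \eqref{sub}, Lemma~\ref{mean} applies to $X_j$ with $\tau\lesssim\delta+\sqrt{n/(w_jm)}+\epsilon_j$, and also with $\tau=O(1)$. The clean average is within $\ell^C\sqrt{n/(w_jm)}$ of $\mu_j$. Adding $O(\sqrt{\epsilon_j\tau})$ for each value of $\tau$, and using $2\sqrt{xy}\le x+y$, gives the two bounds for $\hat\mu_j$. \qed

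\section{Proof of Theorem \ref{lower}}\label{applow}

Let $\theta$ be centred, with variance $s<1$ and $|\theta|\le B$. Let $P_{v,\theta}$ be the law of $\theta v+g$, where $g\sim N(0,I-svv^T)$ is independent of $\theta$. Let $h_k$ be the orthonormal Hermite polynomials, and $c_k=\E h_k(v\cdot x)$ under $P_{v,\theta}$. Put $\Xi(\theta)=\sum_{k=1}^Dc_k^2(D/n)^{k/2}$.

The degree-$k$ part of the likelihood ratio against $N(0,I)$ is $c_kh_k(v\cdot x)$, and $\E_{N(0,I)}h_k(v\cdot x)h_k(v'\cdot x)=(v\cdot v')^k$. For independent uniform unit vectors, $0\le\E(v\cdot v')^k\le(k/n)^{k/2}$. Hence
\begin{equation}\label{adv}
1+\Adv_D^2=\sum_{k_1+\dots+k_m\le D}c_{k_1}^2\cdots c_{k_m}^2\,\E(v\cdot v')^{k_1+\dots+k_m}\le(1+\Xi(\theta))^m .
\end{equation}
We have $\sum_kc_kt^k/\sqrt{k!}=e^{-st^2/2}\,\E e^{t\theta}$. For complex $|t|\le1/B$, this equals $1+t^3\E\theta^3/6+O(|t|^4\E\theta^4)$, because $s^2\le\E\theta^4$ and $|\E\theta^3|\le sB$. Cauchy's estimate gives $|c_k|\le C\sqrt{k!}\,B^{k-4}\E\theta^4$ for $k\ge4$. Using $k!\le D^k$ and summing a geometric series,
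\begin{equation}\label{xi}
\Xi(\theta)\le CD^6\Big(\frac{(\E\theta^3)^2}{n^{3/2}}+\frac{(\E\theta^4)^2}{n^2}\Big)\qquad\text{if}\quad2B^2D^{3/2}\le\sqrt n .
\end{equation}

\noindent\textbf{A variable without skewness.} Let $0<8q'\le q\le c_0$. Let $X$ take the values $1,-t,0$ with probabilities $q,q',1-q-q'$, where $0\le t\le2(q/q')^{1/3}$. Throughout this range,
\[
q/2\le\E X\le q,\qquad q/2\le\Var X\le3q,\qquad\E X^4\le17q(q/q')^{1/3}.
\]
The third central moment is positive at $t=0$. At the other end $\E X^3=-7q$, and it is negative. Choose $t$ so that it vanishes, and call the result $X_{q,q'}$.

\smallskip
\noindent\textbf{Part (i).} Let $X$ be either Bernoulli with mean $w_2$, or $X_{w_2,w_3}$. Put $a^2=\lambda/(1+\lambda\Var X)\asymp L$ and $\theta=a(X-\E X)$. Then $P_v=P_{v,\theta}$ is an instance with the given weights and with separation $a^2/(1-s)=\lambda$. Its components correspond to $X=0$ and $X=1$. In the Bernoulli case, $Q$ is a copy of the first component.

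In the Bernoulli case, \eqref{xi} and $L\le\sqrt n/D^C$ give $\Xi=O(D^6/m_3)$. For $X_{w_2,w_3}$, we have $B^2=O(L(w_2/w_3)^{2/3})$. If this bound meets the condition in \eqref{xi}, then $\Xi=O(D^6/((w_3/w_2)^{2/3}m_4))$. If it does not, or if $w_3=0$, then $(w_3/w_2)^{2/3}m_4=O(D^{3/2}m_3)$, and the Bernoulli case suffices. Choosing the better of the two variables and applying \eqref{adv} proves (i).

To pass from estimation to testing, suppose that $\lambda\ge C\log(1/w_2)$ and that both means are estimated to Mahalanobis error $1$. As $\Sigma\preceq I$, the Euclidean errors are at most $1$. The unit vector $u$ along $\hat\mu_2-\hat\mu_1$ then has $u\cdot\mu_2\ge a/2$. The event $u\cdot x\ge a/2$ has probability at least $w_2/2$ under $P_v$. Under $N(0,I)$ it has probability at most $e^{-a^2/8}\le w_2/4$, for every unit $u$. So $O(1/w_2)$ further samples decide between the two.

\smallskip
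\noindent\textbf{Part (ii).} Put $\bar w_j=w_j+w_3/2$ and $\eta_j=w_3/(2\bar w_j)$. Let $P_0=\sum_j\bar w_jN(\mu_j,I)$, with the means on the first axis at distance $\sqrt\lambda$. Let $\theta_j$ be $X_{\eta_j/2,\eta_j/16}$, centred and scaled to variance $s$. For a uniform unit vector $v$ orthogonal to the first axis, let $P_v$ choose a label $j$ with probability $\bar w_j$ and then sample $N(\mu_j+\theta_jv,I-svv^T)$.

The main atom of $\theta_j$ has probability at least $1-\eta_j=w_j/\bar w_j$, and its modulus is $\Omega(\sqrt{s\eta_j})$. So $P_v$ is an instance with the required weights, separation and displacement of the means. Also $\E\theta_j^3=0$, $\E\theta_j^4=O(s^2/w_3)$ and $\theta_j^2=O(s/w_3)=O(\sqrt n/D^C)$, where the last step uses $w_3^2m\ge1$.

The labels have the same law under both hypotheses, and letting the polynomial depend on them can only increase the advantage. Apply \eqref{adv} and \eqref{xi} in dimension $n-1$ given the labels, and average. This yields
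\[
1+\Adv_D^2\le\Big(1+\sum_j\bar w_j\,\Xi(\theta_j)\Big)^m\le\exp\Big(O\Big(\frac{D^6ms^4}{w_3^2n^2}\Big)\Big)=\exp\big(O(D^{6-4C})\big),
\]
which proves (ii). \qed

\smallskip
\noindent\textbf{Proof of Remark 3.} Let $\theta/\sqrt s$ follow the ten-point Gauss--Hermite rule for $N(0,1)$. Its two central atoms have mass $0.3446\ldots$ each, so $P_{v,\theta}$ is an instance with the stated weights, and $s$ can be chosen to give any separation. The rule is exact up to degree $19$, so $c_1=\dots=c_{19}=0$. Moreover $c_k=s^{k/2}\E h_k(\theta/\sqrt s)=O(1)$, by Cram\'er's bound $|h_k(x)|\le Ce^{x^2/4}$. Thus $\Xi=O((D/n)^{10})$ for $D\le n/4$, and \eqref{adv} applies. \qed

\end{document}
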